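# Sharp Neighborhood Sizes for Nearest-Neighbor Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares convex regression imposes one supporting-hyperplane constraint for each ordered pair of observations. Senapati and Blanchet (2026) keep only the constraints between each observation and its $K$ nearest neighbors (KNN). For $d>4$ they show that the risk bound $\widetilde O(n^{-2/d})$ survives with $K=\widetilde O(n^{1-1/(2d-1)})$ for convex truths and $K=\widetilde O(n^{1-1/(d+2)})$ for strongly convex truths. For the same estimator and assumptions, we reduce these sizes to $\widetilde O(n^{(d-1)/(2d)})$ and $\widetilde O(n^{(d-1)/(d(d+1))})$, with corresponding improvements for $d=2,3,4$. Matching lower bounds, proved for small noise and a small slope penalty, show that no exponent can be lowered under those assumptions. We also show that polynomial neighborhoods are needed only for the max-affine prediction rule: the fitted values already satisfy the risk bound with $K=O(\log n)$.

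## 1 Introduction

This paper concerns least-squares estimation of a convex function of $d\ge2$ variables from $n$ noisy observations. The model is common in production analysis, where theory supplies the sign of the curvature but no parametric form (Hildreth, 1954; Kuosmanen, 2008). The estimator attaches a plane to each observation and requires it to lie below the fitted values at all the others. This gives a quadratic program with $n(n-1)$ constraints (Seijo and Sen, 2011).

Senapati and Blanchet (2026) proposed testing each plane only at its $K$ nearest observations. They proved that some $K=o(n)$ preserves the risk bound of the full program. Their exponents tend to one as the dimension grows, however, and their simulations suggest that much smaller neighborhoods are enough. They also leave lower bounds open. This leads to our question:

> *What is the smallest polynomial order of $K$ that guarantees the risk bound of the full estimator?*

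We answer it, under their assumptions, in every dimension $d\ge2$. Up to logarithms, the answer is always below $\sqrt n$ for convex truths and below $n^{1/d}$ for strongly convex truths. For $d=10$, the two exponents fall from $18/19$ and $11/12$ to $9/20$ and $9/110$.

### 1.1 Related work

The closest work is that of Senapati and Blanchet (2026), whose model and estimator we adopt. For convex truths they bound the omitted constraints along chains of short edges, and then restore feasibility with a quadratic. For strongly convex truths they show that the KNN and full solutions coincide with high probability. Both arguments compare with the full solution. We make no such comparison, and we do not claim exact coincidence at our smaller values of $K$.

Kur, Gao, Guntuboyina and Sen (2024) showed that full least squares has worst-case risk $n^{-2/d}$, up to logarithms, for $d\ge5$. Wang (2026) gives the exact orders under Gaussian errors. Other estimators come close to the minimax rate (Balázs, György and Szepesvári, 2015; Kur and Putterman, 2022). Algorithms for the full program are developed by Mazumder et al. (2019) and Chen and Mazumder (2020).

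Local convexity constraints on grids were studied by Oberman (2011), who relates the admitted nonconvexity to the angular resolution of the stencil, and by Mirebeau (2014). Comparison with a barrier is a classical method for elliptic equations. For related equations on random point clouds, see Arroyo, Blanc and Parviainen (2024) and Deshayes et al. (2026).

Several of our steps adapt known ideas. Lemma B.3 is a version for functions of the volume-sensitive count of Macbeath regions by Arya, Arya, da Fonseca and Mount (2019), and it uses their primal–polar idea. Lemma C.1 uses the non-crossing property behind displacement interpolation (McCann, 1997). For exactly convex functions, estimates of the type in Lemma A.2 appear in Carlier, Delalande and Mérigot (2024). The multiscale treatment of the noise is in the spirit of Donoho and Johnstone (1998).

## 2 Setup and Framework

### 2.1 Notation

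We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,s)$ for a closed ball, and $\operatorname{vol}$ for Lebesgue measure in the relevant dimension. For vectors, $\|w\|_n^2=|w|^2/n$. For functions, $\|f\|^2=\int f^2\,d\mathbb P$. Positive constants $c,C$ may change between occurrences. They depend only on $d,\Omega,B,L,\sigma,C_\mu$ and, where it appears, $m_0$. All statements are for sufficiently large $n$.

### 2.2 Setting

Let $\mathbb P$ be the uniform law on a convex body $\Omega\subset\mathbb R^d$ of diameter $D_\Omega$. Let $\mathcal F$ be the class of convex, $L$-Lipschitz functions on $\Omega$ bounded by $B$ in absolute value. For fixed $m_0>0$, let $\mathcal F^{\rm sc}$ consist of those $f\in\mathcal F$ for which $f-\frac{m_0}2|\cdot|^2$ is convex. The reference rate is
$$
r_{n,d}=\begin{cases}n^{-4/(d+4)},&d=2,3,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d>4.\end{cases}
$$

**Assumption 2.1.** We observe $Y_i=f_0(X_i)+\xi_i$ for $i\le n$, with $f_0\in\mathcal F$ and $X_i$ i.i.d. from $\mathbb P$. The errors are independent of each other and of the design.

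**Assumption 2.2.** The errors are centered, and $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Assumption 2.3.** The slope penalty satisfies $0<\mu_n\le C_\mu r_{n,d}/L^2$.

Values $\theta=(\theta_j)$ and slopes $G=(g_j)$ define planes $a_j(x)=\theta_j+g_j\cdot(x-X_j)$. The KNN solution $(\theta_K,G_K)$ minimizes
$$
\tfrac12|\theta-Y|^2+\tfrac{\mu_n}2\sum_j|g_j|^2
$$
subject to $|\theta_j|\le B$, $|g_j|\le L$, and $a_j(X_i)\le\theta_i$ whenever $X_i$ is one of the $K$ nearest neighbors of $X_j$.

Let $i(x)$ index the observation nearest to $x$, with ties broken by index. Every pair $(\theta,G)$ defines
$$
\widehat f(x)=\max_ja_j(x),\qquad \widetilde f(x)=a_{i(x)}(x),\qquad M=\widehat f-\widetilde f\ge0 .
$$
We call these the max-affine predictor, the local predictor and the overshoot. A subscript $K$ refers to the KNN solution. The estimator of Senapati and Blanchet is $\widehat f_K$, and its worst-case risk over a class $\mathcal H$ is
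$$
\mathcal R_K(\mathcal H)=\sup_{f_0\in\mathcal H}\mathbb E\|\widehat f_K-f_0\|^2 .
$$
Their bound for the full estimator, which is our target, is $Cr_{n,d}\log n$.

## 3 Risk Decomposition and Bounds

We split the error at the local predictor:
$$
\mathbb E\|\widehat f_K-f_0\|^2\le2\underbrace{\mathbb E\|\widetilde f_K-f_0\|^2}_{\rm(i)}+2\underbrace{\mathbb E\|M_K\|^2}_{\rm(ii)}.\tag{1}
$$
Term (i) is the statistical error of the fit. Term (ii) is the cost of using planes far from the points where they were tested. Logarithmic neighborhoods control the first term.

**Proposition 3.1 (Local-predictor risk).** Under Assumptions 2.1–2.3, there is a constant $C_K$ such that every $K\ge C_K\log n$ gives
$$
\sup_{f_0\in\mathcal F}\mathbb E\|\widetilde f_K-f_0\|^2\le Cr_{n,d}\log n .
$$

The reason is that local constraints already force the slopes to have bounded total variation. Appendix A proves this and deduces the risk bound. A program with $O(n\log n)$ constraints is therefore enough if the predictor need not be convex.

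Term (ii) is governed by
$$
\alpha=\left(\frac{(\log n)^{(d+1)/2}}K\right)^{1/(d-1)},
$$
which is, up to logarithms, the angular spacing of $K$ random directions. Table 1 lists the resulting neighborhood sizes.

**Table 1.** Exponent of $n$ in the sufficient $K$, ignoring logarithms. "Previous" is the best applicable bound of Senapati and Blanchet (2026).

| Dimension | Convex, previous | Convex, here | Strongly convex, previous | Strongly convex, here |
|---|---|---|---|---|
| $2$ | $5/9$ | $2/9$ | $5/9$ | $1/9$ |
| $3$ | $26/35$ | $2/7$ | $26/35$ | $1/7$ |
| $4$ | $6/7$ | $3/8$ | $5/6$ | $3/20$ |
| $d>4$ | $\frac{2d-2}{2d-1}$ | $\frac{d-1}{2d}$ | $\frac{d+1}{d+2}$ | $\frac{d-1}{d(d+1)}$ |

### 3.1 Bounded Lipschitz convex truths

Set $p_2=1/3$ and $p_d=(d-1)/4$ for $d\ge3$.

**Theorem 3.2 (Convex truths).** Under Assumptions 2.1–2.3, for every $1\le K\le n-1$,
$$
\mathcal R_K(\mathcal F)\le Cr_{n,d}\log n+C\begin{cases}\alpha^3,&d=2,\\ \alpha^4\log n,&d=3,\\ \alpha^4,&d\ge4.\end{cases}
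$$
In particular, $\mathcal R_K(\mathcal F)\le Cr_{n,d}\log n$ whenever $K\ge r_{n,d}^{-p_d}(\log n)^{(d+1)/2}$.

The proof has two parts. Suppose that $\widehat f$ stays within $t$ of its active plane on an ellipsoid centered at $x$, and that every central hyperplane section of this ellipsoid has area at least $C\alpha^{d-1}$. A barrier argument then gives $M(x)\le Ct$, however many edges separate $x$ from the observation carrying that plane. Next, convex duality shows that the points without such an ellipsoid have volume $O((\alpha^2/t)^{d-1})$. Integrating over $t$ bounds term (ii). The argument applies to every feasible point of the KNN program and is given in Appendix B.

### 3.2 Bounded Lipschitz strongly convex truths

Set $q_d=(d-1)/(2d+2)$.

**Theorem 3.3 (Strongly convex truths).** Under Assumptions 2.1–2.3, for every $1\le K\le n-1$,
$$
\mathcal R_K(\mathcal F^{\rm sc})\le C\left(r_{n,d}\log n+\alpha^{2d+2}\right).
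$$
In particular, $\mathcal R_K(\mathcal F^{\rm sc})\le Cr_{n,d}\log n$ whenever $K\ge r_{n,d}^{-q_d}(\log n)^{(d+1)/2}$.

If the plane active at $x$ comes from distance $R$, then the fit is nearly flat along a segment of length about $R$, unless $x$ lies in a small exceptional set. Strong convexity forces an error of order $R^2$ on that segment. We choose the segments so that they cannot concentrate on a small set, which lets us charge the overshoot to term (i). Appendix C contains the details.

### 3.3 Matching lower bounds

**Theorem 3.4 (Necessity of the exponents).** In addition to Assumptions 2.1–2.3, suppose that $\mathbb E\xi_i^2\le n^{-6}$ and $\mu_n\le n^{-6}$. For $1\le K\le n^{(d-1)/(2d)}$,
$$
\mathcal R_K(\mathcal F)\ge cK^{-1/p_d}.
$$
If $m_0D_\Omega<L$ and $m_0D_\Omega^2<2B$, then also $\mathcal R_K(\mathcal F^{\rm sc})\ge cK^{-1/q_d}$.

This range of $K$ contains both $r_{n,d}^{-p_d}$ and $r_{n,d}^{-q_d}$. Reducing either size by a power of $n$ therefore makes the risk exceed $r_{n,d}$ by a power of $n$. The extra conditions are compatible with Assumptions 2.1–2.3 for every $\sigma$, so the exponents in Theorems 3.2 and 3.3 are optimal under their hypotheses. The theorem does not establish necessity for errors of a fixed positive variance.

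The hard truths have ridges aligned with their direction of steepest descent. An observation close to a ridge may have no neighbor along it, and the penalty then tilts its plane. See Appendix D.

## 4 Conclusion and future directions

We have determined, up to logarithms, how many neighbors guarantee the full risk bound throughout the model of Senapati and Blanchet. The obstruction is the extrapolation of poorly tested slopes, since the fitted values need only $O(\log n)$ neighbors. It remains open whether a fixed level of Gaussian noise, or a penalty of order $r_{n,d}$, smooths the ridges enough to permit smaller exponents. The optimal logarithmic factors are also open.

## Appendix A. Local-predictor statistical analysis

### A.1 Geometry of the design

We use two classical results. John's theorem states that a convex body in $\mathbb R^k$ lies between $p+Q$ and $p+kQ$ for some point $p$ and some centered ellipsoid $Q$. The $\varepsilon$-net theorem (Blumer et al., 1989) concerns a class of sets of fixed VC dimension. With probability at least $1-\delta$, an i.i.d. sample of size at least $C\varepsilon^{-1}\log(2/(\varepsilon\delta))$ meets every member of probability at least $\varepsilon$.

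**Lemma A.1.** There are $V_n=C\log n/n$ and $\rho=C(\log n/n)^{1/d}$ such that the following hold with probability at least $1-1/n$.

- **(G1)** Every convex subset of $\Omega$ of volume at least $V_n$ contains an observation.
- **(G2)** For $x\in\Omega$ and $\rho\le s\le D_\Omega$, the ball $\mathbb B(x,s)$ contains between $cns^d$ and $Cns^d$ observations.

*Proof.* Ellipsoids have finite VC dimension, so the two quoted theorems give (G1). The set $\Omega\cap\mathbb B(x,s)$ contains $x+(s/D_\Omega)(\Omega-x)$, and hence a ball of radius $cs$. Its probability is therefore of order $s^d$. Apply Chernoff's inequality and a union bound to the balls with centers in a $\rho/4$-net and dyadic radii at least $\rho/4$. Inclusion of balls then gives (G2). ∎

In Appendices A–C we fix such a design. Its failure costs $O(1/n)$ in risk, because all predictors are bounded by $B+LD_\Omega$.

Put $h=c(K/n)^{1/d}$ with $c$ small. Taking $C_K$ large makes $h/\rho$ exceed any prescribed constant. By (G2), every feasible point of the KNN program satisfies
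$$
a_j(X_i)\le\theta_i\quad\text{whenever }|X_i-X_j|\le h.\tag{2}
$$
The lemmas in Appendices A–C concern an arbitrary such point.

If $|X_i-X_j|\le h$, then $a_i-a_j$ has a zero on $[X_i,X_j]$. Thus, for all $y$,
$$
|a_i(y)-a_j(y)|\le|g_i-g_j|\,\big(|y-X_i|+|X_i-X_j|\big).\tag{3}
$$
Every point of $\Omega$ is within $\rho$ of an observation. Applying (3) along a segment, in steps of length at most $\rho$, gives
$$
|\widetilde f(x)-\widetilde f(y)|\le C(|x-y|+\rho),\qquad x,y\in\Omega.\tag{4}
$$
Let $\theta^0_i=f_0(X_i)$. By (4), $|\widetilde f(x)-f_0(x)|\le|\theta_i-\theta_i^0|+C\rho$ for each $X_i\in\mathbb B(x,\rho)$. Square this, average over those observations, and integrate using (G2):
$$
\|\widetilde f-f_0\|^2\le C\big(\|\theta-\theta^0\|_n^2+\rho^2\big).\tag{5}
$$

### A.2 Variation of the slopes

Define $\omega(x,s)=\max\{|g_i-g_j|:X_i,X_j\in\mathbb B(x,s)\}$.

**Lemma A.2.** For a sufficiently large constant $C_A\ge10d$, set $s_0=C_A\rho$. If $h\ge6s_0$, then $\int_\Omega\omega(x,s_0)\,dx\le C\rho$.

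*Proof.* Write $s=s_0$ and let $I$ be the integral. The set $\Omega'=\{x:\mathbb B(x,5s)\subset\Omega\}$ satisfies $\operatorname{vol}(\Omega\setminus\Omega')\le Cs$.

Fix $x\in\Omega'$ and $i=i(x)$. Choose $X_k\in\mathbb B(x,s)$ with $|g_k-g_i|\ge\omega(x,s)/2$. For $y\in\mathbb B(x,2s)$, the constraints (2) at $X_{i(y)}$ and at $X_k$ give, in turn,
$$
\widetilde f(y)+\rho\,\omega(x,3s)\ge\max\{a_i(y),a_k(y)\}\ge a_i(y)+\big[(g_k-g_i)\cdot(y-X_k)\big]_+ .
$$
Averaging over $\mathbb B(x,2s)$, which contains $\mathbb B(X_k,s)$, yields
$$
cs\,\omega(x,s)\le\operatorname*{avg}_{y\in\mathbb B(x,2s)}\big(\widetilde f(y)-\widetilde f(x)\big)+\rho\,\omega(x,3s).
$$

Integrate over $\Omega'$. In the first term on the right, pairs with $x,y\in\Omega'$ cancel by antisymmetry. The remaining pairs contribute at most $Cs^2$ by (4).

For the second term, let $z$ range over the points in $\mathbb B(0,4s)$ of the grid $\frac{s}{4\sqrt d}\mathbb Z^d$. The balls $\mathbb B(x+z,s)$ cover $\mathbb B(x,3s)$, and balls at adjacent grid points share an observation. Hence $\omega(x,3s)\le\sum_z\omega(x+z,s)$, where the number of terms depends only on $d$.

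Since $\omega\le2L$ on $\Omega\setminus\Omega'$, we obtain $sI\le Cs^2+C\rho I$, with constants independent of $C_A$. A large $C_A$ absorbs the last term. ∎

For $s=2^k\rho\le1$, let $\mathcal Q_s$ be the cubes of side $s$ that meet $\Omega$ in a nested dyadic grid. Write $Q^+$ for the parent of $Q$, write $3Q$ for its concentric triple, and set $Q^*=\Omega\cap3Q$. The convex set $Q^*$ contains a ball of radius $cs$. Define the affine function $\ell_Q=\operatorname{avg}_{y\in Q^*}a_{i(y)}$.

**Lemma A.3.** For these scales,
$$
\sum_{Q\in\mathcal Q_s}s^d\Big(\sup_Q|\ell_Q-\ell_{Q^+}|+\operatorname*{avg}_{Q^*}|\widetilde f-\ell_Q|\Big)\le Cs^2,
\qquad
\sum_{Q\in\mathcal Q_\rho}\rho^d\max_{X_i\in Q}|\theta_i-\ell_Q(X_i)|\le C\rho^2,
$$
where an empty maximum is zero.

*Proof.* Let $y,y'$ be independent and uniform on $Q^*$, and put $e_Q=\mathbb E\sup_{3Q}|a_{i(y)}-a_{i(y')}|$. Divide $[y,y']$ into $\lceil3\sqrt d\,s/\rho\rceil$ equal pieces, with endpoints $y_l$. By (3), the planes at $y_l$ and $y_{l+1}$ differ on $3Q$ by at most $Cs\,\omega(y_l,s_0)$. Each $y_l$ has density at most $2^d/\operatorname{vol}Q^*$ on $Q^*$. Hence
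$$
s^de_Q\le C\frac{s^2}\rho\int_{Q^*}\omega(x,s_0)\,dx .
$$
Bounded overlap and Lemma A.2 give $\sum_Qs^de_Q\le Cs^2$. The two summands in the first claim are at most $Ce_{Q^+}$ and $e_Q$, which proves that claim.

For $X_i\in Q\in\mathcal Q_\rho$, (3) gives $|\theta_i-\ell_Q(X_i)|\le C\rho\operatorname{avg}_{Q^*}\omega(\cdot,s_0)$. Lemma A.2 now gives the second claim. ∎

### A.3 Proof of Proposition 3.1

Given the design, with probability at least $1-1/n$, all the cubes above and all affine $\ell$ satisfy
$$
\Big|\sum_{X_i\in Q}\xi_i\ell(X_i)\Big|\le C\sqrt{ns^d\log n}\,\sup_Q|\ell|\quad(Q\in\mathcal Q_s),
\qquad
\sum_{X_i\in Q}|\xi_i|\le Cn\rho^d\quad(Q\in\mathcal Q_\rho).
$$
For the first bound, apply the subgaussian tail inequality to the constant function and the $d$ centered, rescaled coordinates on each cube. For the second, apply it to every sign pattern on the $O(\log n)$ observations in the cube. A union bound over the $O(n)$ cubes finishes both.

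The vector $\theta^0$, together with subgradients of $f_0$, is almost surely feasible. Its local predictor is within $2L\rho$ of $f_0$. With $w=\theta_K-\theta^0$, comparison of the two objective values gives
$$
\|w\|_n^2\le\tfrac2n\,\xi\cdot w+\mu_nL^2.\tag{6}
$$
Let $\lambda_Q$ be the difference of the functions $\ell_Q$ for these two feasible pairs. Choose a grid scale $s_*\asymp(\log n/n)^{1/(d+4)}$. Equivalence of norms on affine functions gives $\sup_Q|\lambda_Q|\le C\operatorname{avg}_{Q^*}|\lambda_Q|$. Lemma A.3 and (5) therefore imply
$$
\sum_{Q\in\mathcal Q_{s_*}}s_*^d\sup_Q|\lambda_Q|\le C(\|w\|_n+\rho+s_*^2).
$$
Telescope $w_i$ over the cubes containing $X_i$, from scale $s_*$ down to $\rho$. The noise bounds and Lemma A.3 give
$$
\tfrac1n\,\xi\cdot w\le Cs_*^2(\|w\|_n+\rho+s_*^2)+C\sum_{s=2^k\rho<s_*}\rho^{d/2}s^{2-d/2}+C\rho^2 .
$$
The sum is $O(s_*^4)$ for $d<4$, $O(\rho^2\log n)$ for $d=4$, and $O(\rho^2)$ for $d>4$. In each case the sum, $s_*^4$ and $\rho^2$ are all $O(r_{n,d}\log n)$. Substituting in (6) gives $\|w\|_n^2\le Cr_{n,d}\log n$, and (5) completes the proof. ∎

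## Appendix B. General convex functions

The loss is bounded, so in proving Theorems 3.2 and 3.3 we may assume that $\alpha$ is below any fixed positive constant. In particular, $K\ge(\log n)^{3/2}$ and Appendix A applies.

### B.1 Propagation through wide cones

For a centered ellipsoid $E$, put $A(E)=\operatorname{vol}E/\operatorname{diam}E$. This is a constant times the product of its $d-1$ shortest semiaxes. Call $E$ *$(R,\Lambda)$-wide* if
$$
\mathbb B(0,\Lambda\rho)\subset E\subset\mathbb B(0,R),\qquad A(E)\ge\Lambda(\alpha R)^{d-1}.
$$

Suppose $z-x$ has length $N$ in the norm whose unit ball is $E$. Consider the cone with apex $z$ over the central section of $x+E$ that is orthogonal to $z-x$ in this norm. Its volume is $cN\operatorname{vol}E$, and $|z-x|\le N\operatorname{diam}E$. It follows that $\operatorname{vol}\Gamma\ge cA(E)\operatorname{diam}\Gamma$ for $\Gamma=\operatorname{conv}(\{z\}\cup(x+E))$. The same holds when $\Gamma$ is the cone itself and $N\ge1$.

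Note that $h^d\alpha^{d-1}=cV_n(\log n)^{(d-1)/2}$. If $E$ is $(R,\Lambda)$-wide with $\Lambda\ge1$, and $\Gamma$ is one of these two sets with $\operatorname{diam}\Gamma\le5R$, then
$$
\Big(\frac h{\operatorname{diam}\Gamma}\Big)^d\operatorname{vol}\Gamma\ge c\Lambda V_n(\log n)^{(d-1)/2},\qquad\operatorname{vol}E\ge c\Lambda V_n.\tag{7}
$$

**Lemma B.1.** Let $E$ be $(R,\Lambda)$-wide, with $\Lambda$ a sufficiently large constant. Let $S=x+E\subset\Omega$ and $|X_j-x|\le2R$. Suppose that an affine function $\ell$ satisfies $\widehat f\le\ell$ on $x+3E$ and $\theta_j\le\ell(X_j)$. Then $\theta_k\le\ell(X_k)$ for every $X_k\in\operatorname{conv}(\{X_j\}\cup S)$.

*Proof.* Put the origin at $X_j$. Among observations violating the conclusion, choose $X_k=\lambda y$, with $y\in S$ and $\lambda\in[0,1]$ as small as possible. The hypotheses give $0<\lambda<1$.

If $|X_k|\le h$, then $a_k-\ell$ is nonpositive at $0$ by (2), and also at $y$. It is then nonpositive at $X_k$, a contradiction. So $\lambda|y|>h$.

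Let $\Gamma=\operatorname{conv}(\{(2-\lambda)y\}\cup S)$, whose diameter is at most $5R$. Set $\tau_0=\min\{\lambda/2,\,h/\operatorname{diam}\Gamma\}$. The points
$$
z=X_k+\tau\big(y'-(2-\lambda)y\big),\qquad y'\in S,\quad0<\tau\le\tau_0,
$$
form a convex set of volume $\tau_0^d\operatorname{vol}\Gamma$, lying within distance $h$ of $X_k$. Since $\lambda-\tau(2-\lambda)\ge0$, each such point belongs to $(\lambda-\tau(1-\lambda))S\subset\Omega$.

If $\lambda\le1/2$, then $\operatorname{diam}\Gamma\ge|y|/2$, so $\tau_0\ge h/(4\operatorname{diam}\Gamma)$. If $\lambda>1/2$, then $\tau_0\ge\min\{1/4,h/\operatorname{diam}\Gamma\}$. In either case (7) shows that the volume is at least $V_n$. By (G1), some such $z$ is an observation.

By minimality of $\lambda$, this observation satisfies the conclusion. Thus $(a_k-\ell)(z)\le0$ by (2). Also $(a_k-\ell)(2y-y')\le0$, because $2y-y'\in x+3E$. The identity
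$$
(1+\tau)X_k=z+\tau(2y-y')
$$
gives $\theta_k\le\ell(X_k)$, a contradiction. ∎

### B.2 A barrier for the omitted constraints

**Lemma B.2.** Let $E$ be $(R,\Lambda)$-wide, with $\Lambda$ a sufficiently large constant. Suppose that $X_i+E\subset\Omega$, $|X_j-X_i|\le R$, and $\widehat f\le a_j+t$ on $X_i+E$ for some $t>0$. Then $a_j(X_i)-\theta_i\le210t$.

*Proof.* Subtract $a_j$ from all planes. This preserves (2), which is the only constraint used here or in Lemma B.1. Now $a_j=0$, and it suffices to prove that $U=t-\theta_i\ge0$ is at most $210t$.

To describe balls and affine functions, use coordinates in which $X_i=0$ and $E$ is the unit ball. Volumes, diameters and comparisons with $h$ refer to the original coordinates. Fixed fractions of $E$ remain wide, with $\Lambda$ reduced by a fixed factor.

*Step 1: upper bounds on the fitted values.* Choose a unit vector $e$ with $e\cdot X_j\le0$. Apply Lemma B.1 with apex $X_i$, ball $\mathbb B(e/2,1/12)$, and $\ell(x)=t-U(1-4e\cdot x)$. The resulting convex hull contains $S=\mathbb B(e/12,1/72)$, on which $4e\cdot x<1/2$. Therefore
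$$
\theta_l\le t-U/2\qquad(X_l\in S).\tag{8}
$$
Let $\Gamma$ be the right circular cone with apex $X_j$ whose base is a central section of $S$. Give it affine coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $\Gamma=\{|y|\le s\le1\}$. The apex is at distance at least $1/12$ from $e/12$, so $s\ge1/2$ on $\mathbb B(e/12,1/24)$. Lemma B.1, with apex $X_j$ and $\ell=2ts$, gives
$$
\theta_l\le2t\,s(X_l)\qquad(X_l\in\Gamma).\tag{9}
$$

*Step 2: a plane that is not too low on the base.* We claim that some observation $X_k$ is within $h/2$ of a base point $x^*$ with
$$
a_k(x^*)\ge-34t.\tag{10}
$$
If $\operatorname{diam}\Gamma\le h/2$, take $k=j$. Otherwise set $\delta=h/(32\operatorname{diam}\Gamma)\in[1/n,1/16]$ and $\varepsilon=1/(4\log n)$. Define
$$
\chi(s,y)=s-\frac{4|y|^2}s+\varepsilon s\log s-\delta,\qquad\varphi=2ts-6t\chi,
$$
with $\chi=-\delta$ at the apex.

By (7) and (G1), the region $8\delta\le s\le16\delta$, $|y|\le s/4$ contains an observation. There $\chi\ge3s/8$, so $\varphi<0$. This observation is within $h$ of $X_j$, so its fitted value is nonnegative. Hence the maximum of $\theta_l-\varphi(X_l)$ over $X_l\in\Gamma$ is positive.

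Let $X_k=(s,sz)$ attain this maximum. By (9), $\chi(X_k)>0$, which forces $s>\delta$ and $|z|<1/2$. Consider the convex set of displacements
$$
\mathcal N=\big\{(\tau,\tau z+w):\ \delta/4\le\tau\le\delta/2,\ |w|\le\delta\sqrt\varepsilon/20\big\}.
$$
Each has length at most $\delta\operatorname{diam}\Gamma\le h$. By (7),
$$
\operatorname{vol}\mathcal N=c\,\delta^d\varepsilon^{(d-1)/2}\operatorname{vol}\Gamma\ge2V_n .
$$
A point $(s',s'z')$ of $X_k\pm\mathcal N$ has $s/2\le s'\le3s/2$ and $z'-z=\pm w/s'$, so $|z'|\le1$. At this point, $\chi$ exceeds its tangent plane at $X_k$ by exactly
$$
\varepsilon\Big(s'\log\frac{s'}s-s'+s\Big)-4s'|z'-z|^2
\ \ge\ \frac{\varepsilon\tau^2}{3s}-\frac{8|w|^2}s
\ \ge\ \frac{\varepsilon\delta^2}s\Big(\frac1{48}-\frac1{50}\Big)>0 .
$$

Let $T$ be the tangent plane of $\varphi$ at $X_k$, and put $\psi=a_k-T-(\theta_k-\varphi(X_k))$. This affine function vanishes at $X_k$. By (2), maximality and the last display,
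$$
\psi(X_l)\le\varphi(X_l)-T(X_l)<0\qquad\text{for }X_l\in\Gamma\cap(X_k\pm\mathcal N).\tag{11}
$$
If $s\le1-\delta/2$, both sets $X_k\pm\mathcal N$ lie in $\Gamma$. By symmetry, one of them meets $\{\psi\ge0\}$ in a convex set of volume at least $V_n$. This contradicts (G1) and (11). Hence $s>1-\delta/2$.

The set $X_k-\mathcal N$ still lies in $\Gamma$ and contains an observation $X_l$. The ray from $X_l$ through $X_k$ reaches the base at $x^*=(1,y^*)$, where $y^*=z+(1-s)w/\tau$ has norm at most one. This point is within $h/2$ of $X_k$, and (11) gives $\psi(x^*)\ge0$. The tangent plane of $\chi$ at $X_k$ takes the value
$$
1-8z\cdot y^*+4|z|^2+\varepsilon(\log s+1-s)-\delta\le6
$$
at $x^*$. Thus $a_k(x^*)\ge T(x^*)\ge2t-36t$, which proves (10).

*Step 3: comparison.* The affine function $t-a_k$ is nonnegative on the unit ball. Its values on $\mathbb B(0,1/2)$ are therefore within a factor of three of one another. By (10), it is at most $105t$ on $S$.

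Shrink $S$ toward $x^*$ by the factor $\min\{1,h/(2\operatorname{diam}S)\}$. By (7) and (G1), the image contains an observation $X_l$, which is within $h$ of $X_k$. Now (8) and (2) give
$$
U/2\le t-\theta_l\le t-a_k(X_l)\le105t.\qquad∎
$$

### B.3 Wide ellipsoids exist at most points

For a convex $f:\mathbb R^d\to\mathbb R$ and $t>0$, the $t$-subdifferential is
$$
P(x)=\{p:\ f(y)\ge f(x)+p\cdot(y-x)-t\text{ for all }y\}.
$$
It is compact and convex, and it satisfies (Rockafellar, 1970, Section 23)
$$
\max_{p\in P(x)}p\cdot v=\inf_{\lambda>0}\frac{f(x+\lambda v)-f(x)+t}\lambda.\tag{12}
$$

**Lemma B.3.** Suppose that $P(x)\subset\mathbb B(0,L')$ for all $x\in\Omega$, where $L'$ is a constant. If $\pi$ is the projection onto a coordinate hyperplane and $u>0$, then
$$
\operatorname{vol}\{x\in\Omega:\operatorname{vol}\pi P(x)\ge u\}\le Ct^{d-1}/u^2 .
$$

*Proof.* Fix a slice $\Sigma$ of $\Omega$ parallel to the hyperplane, and work in dimension $d-1$. Adding two defining inequalities gives
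$$
(q-p)\cdot(y-x)\le2t\qquad\text{for }x,y\in\Sigma,\ q\in\pi P(x),\ p\in\pi P(y).
$$
Put $Z(p)=\{y\in\Sigma:p\in\pi P(y)\}$.

If $\operatorname{vol}\pi P(x)\ge u$, John's theorem gives an ellipsoid $p_x+2Q\subset\pi P(x)$ with $\operatorname{vol}Q\ge cu$. For $p\in p_x+Q$, we may let $q$ range over $p+Q$. This shows that $Z(p)\subset x+2tQ^\circ$, where $Q^\circ$ is the polar ellipsoid. Hence $\operatorname{vol}Z(p)\le C't^{d-1}/u$.

Let $\Pi$ be the set of all $p$ with $|p|\le L'$ that satisfy this last inequality. The relation $\{(x,p):x\in\Sigma,\ p\in\pi P(x)\}$ is compact, and Fubini's theorem gives
$$
cu\operatorname{vol}\{x\in\Sigma:\operatorname{vol}\pi P(x)\ge u\}
\le\int_\Sigma\operatorname{vol}(\Pi\cap\pi P(x))\,dx
=\int_\Pi\operatorname{vol}Z(p)\,dp\le Ct^{d-1}/u .
$$
Integrating over the slices proves the lemma. ∎

Let $j(x)$ be the least index of a plane attaining $\widehat f(x)$.

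**Lemma B.4.** There are constants $C_0,C_1$ with the following property. If $C_0\rho\le t\le\min\{R^2,1/2\}$, there is a set $\mathcal B(t,R)\subset\Omega$ such that
$$
\operatorname{vol}\mathcal B(t,R)\le C\big(\alpha^2R^2/t\big)^{d-1},\qquad\mathcal B(t,R)=\varnothing\ \text{ if }t\ge C\alpha R,
$$
and every $x\in\Omega\setminus\mathcal B(t,R)$ satisfies the following, with $j=j(x)$.

**(a)** If $|X_j-x|\le R$, then $M(x)\le C_1t$.

**(b)** If $|X_k-x|\le R$ and $\theta_k\le a_j(X_k)$, then $\widetilde f\le a_j+C_1t$ at $(x+X_k)/2$.

*Proof.* Put the origin at a fixed interior point of $\Omega$, and let $\gamma$ be the gauge function of $\Omega$. Let $P$ be the $t$-subdifferential of
$$
f(y)=\widehat f(y)+[\gamma(y)-(1-t)]_++t|y|^2/R^2 .
$$
This function is $C$-Lipschitz on the unit neighborhood of $\Omega$. Thus $P(y)\subset\mathbb B(0,L')$ on $\Omega$ for a constant $L'$. The quadratic term ensures that $P(y)$ has nonempty interior.

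For $x\in\Omega$, put $x'=(1-t)x$. Choose a centered ellipsoid $Q$ with $p+Q\subset P(x')\subset p+dQ$, and set $E=\frac t{4d}Q^\circ$. Then $E\supset\mathbb B(0,ct)$.

Let $f_1\ge0$ be $f$ minus a supporting plane at $x'$. For $v\in E$, the functional $q\mapsto q\cdot v$ varies by at most $t/2$ on $P(x')$. By (12), there are $\lambda_\pm>0$ with
$$
\sum_\pm\frac{f_1(x'\pm\lambda_\pm v)+t}{\lambda_\pm}<t .
$$
Both $\lambda_\pm$ must exceed one, so convexity gives
$$
f(x'+v)+f(x'-v)-2f(x')<t .
$$
Each of the three convex summands of $f$ obeys the same bound. The third gives $E\subset\mathbb B(0,R)$. The second, which vanishes at $x'$, gives $x'+E\subset\Omega$. Finally, $\widehat f-a_j$ is nonnegative and is at most $Ct$ at $x'$, so the first gives
$$
\widehat f\le a_j+Ct\quad\text{on }x'+E.\tag{13}
$$

By the Cauchy–Binet formula, the product of the $d-1$ longest semiaxes of $Q$ is at most $C\max_\pi\operatorname{vol}\pi Q$, the maximum being over coordinate projections. Therefore
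$$
A(E)\ge\frac{ct^{d-1}}{\max_\pi\operatorname{vol}\pi P(x')} .
$$
For a small constant $c'$, define
$$
\mathcal B(t,R)=\Big\{x\in\Omega:\max_\pi\operatorname{vol}\pi P((1-t)x)\ge c'\big(t/(\alpha R)\big)^{d-1}\Big\}.
$$
Lemma B.3 gives the volume bound. The inclusion $P\subset\mathbb B(0,L')$ gives the emptiness claim.

Now let $x\notin\mathcal B(t,R)$ and set $R'=(2+D_\Omega)R$. Note that $\rho\le t\le R$. With $C_0$ large and $c'$ small, $E/3$ is $(R',\Lambda)$-wide for a $\Lambda$ that suffices in Lemmas B.1 and B.2.

For (a), let $X_i$ be nearest to $x'$. Then $X_i+E/3\subset x'+E$ and $|X_j-X_i|\le R'$. Lemma B.2 and (13) give $a_j(X_i)-\theta_i\le Ct$. Since $|X_i-x|\le Ct$, (4) proves (a).

For (b), apply Lemma B.1 with apex $X_k$, set $S=x'+E/3$, and $\ell=a_j+Ct$. The convex hull contains $(X_k+x')/2+E/6$, and hence the observation nearest to $(X_k+x')/2$. That observation is within $Ct$ of $(X_k+x)/2$, so (4) proves (b). ∎

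### B.4 Proof of Theorem 3.2

Take $R=\max\{D_\Omega,1\}$. By Lemma B.4(a), $\{M>C_1t\}\subset\mathcal B(t,R)$ for $C_0\rho\le t\le1/2$. These sets are empty once $t\ge C\alpha$. Use the trivial volume bound for $t\le\max\{C_0\rho,\alpha^2\}$, and integrate the tail:
$$
\|M\|^2\le C\Big(\rho^2+\alpha^4+\alpha^{2d-2}\int_{\alpha^2}^{C\alpha}t^{2-d}\,dt\Big).
$$
The last term is $O(\alpha^3)$ for $d=2$, $O(\alpha^4\log n)$ for $d=3$, and $O(\alpha^4)$ for $d\ge4$. Since $\rho^2\le Cr_{n,d}\log n$, the theorem follows from (1) and Proposition 3.1. ∎

## Appendix C. Strongly convex case

Fix $f_0\in\mathcal F^{\rm sc}$ and put $H=|\widetilde f-f_0|+M$. Both $|\widetilde f-f_0|$ and $|\widehat f-f_0|$ are at most $H$.

Let $b>0$ be a small constant with $C_1b\le m_0/256$. Consider the radii $R=2^{-k}D_\Omega$, $k\ge0$, that satisfy $bR^2\ge C_0\rho$, and call the smallest one $R_0$. Set $\mathcal B_R=\mathcal B(bR^2,2R)$. Lemma B.4 gives
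$$
\operatorname{vol}\mathcal B_R\le C_b\alpha^{2d-2},\qquad\mathcal B_R=\varnothing\ \text{ if }R\ge C_b\alpha,\tag{14}
$$
where $C_b$ may depend on $b$. We may assume that $\mathcal B_{D_\Omega}$ is empty.

### C.1 Distant active planes force estimation error

**Lemma C.1.** The set $\mathcal X_R=\{x\in\Omega\setminus\mathcal B_R:R/2<|X_{j(x)}-x|\le R\}$ satisfies
$$
\operatorname{vol}\mathcal X_R\le C\operatorname{vol}\{x\in\Omega:H(x)\ge m_0R^2/1024\},
$$
with $C$ depending only on $d$.

*Proof.* Discard the null set on which two planes with different slopes agree. Partition space into cubes of diameter $R/8$. Fix cubes $Q,Q'$, and consider those $x\in\mathcal X_R\cap Q$ for which $X_{j(x)}\in Q'$.

For such an $x$, with $j=j(x)$, let $y(x)$ be the observation $X_k\in Q'$ minimizing $\theta_k-g_j\cdot X_k$, with ties broken by index. Since $X_j$ is a candidate, $\theta_k\le a_j(X_k)$. Also $3R/8\le|y(x)-x|\le9R/8$. For $0\le\lambda\le1/2$, put
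$$
\Psi_\lambda(x)=(1-\lambda)x+\lambda y(x).
$$

This map is injective. Indeed, if $x,x'$ have the same active slope, then $y(x)=y(x')$. If their active slopes $g,g'$ differ, the maximality of the planes and the minimality of $y$ give
$$
(g-g')\cdot(x-x')>0,\qquad(g-g')\cdot(y(x)-y(x'))\ge0 .
$$
The map is a homothety of ratio $1-\lambda$ on each of finitely many pieces. It therefore multiplies volumes by $(1-\lambda)^d\ge2^{-d}$.

Write $z_1=\Psi_{1/4}(x)$, $z_2=\Psi_{1/2}(x)$ and $\psi=f_0-a_j$. Strong convexity gives
$$
\psi(x)-2\psi(z_1)+\psi(z_2)\ge\tfrac{m_0}4|x-z_2|^2\ge m_0R^2/128 .
$$
We have $\psi(x)\le H(x)$ because $a_j(x)=\widehat f(x)$. We have $-\psi(z_1)\le H(z_1)$ because $a_j\le\widehat f$. Lemma B.4(b) gives $\psi(z_2)\le H(z_2)+C_1bR^2$. Consequently
$$
H(x)+2H(z_1)+H(z_2)\ge m_0R^2/256 .
$$

So one of $\Psi_0,\Psi_{1/4},\Psi_{1/2}$ sends $x$ into $\{H\ge m_0R^2/1024\}$, at a point of $\Omega$ within $R$ of $Q$. Each $Q$ is paired with boundedly many $Q'$, and the $R$-neighborhoods of the cubes have bounded overlap. Summing over the pairs proves the lemma. ∎

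### C.2 Proof of Theorem 3.3

For $x\in\Omega$, let $R(x)$ be the smallest of our radii with $|X_{j(x)}-x|\le R$ and $x\notin\mathcal B_R$. Lemma B.4(a) gives $M(x)\le C_1bR(x)^2$.

By minimality, either $R(x)=R_0$, or $x\in\mathcal B_{R(x)/2}$, or $x\in\mathcal X_{R(x)}$. Since $bR_0^2\le4C_0\rho$,
$$
\|M\|^2\le C\rho^2+Cb^2\sum_RR^4\operatorname{vol}\mathcal B_R+Cb^2\sum_RR^4\operatorname{vol}\mathcal X_R .
$$
By (14), the middle term is at most $C_b\alpha^{2d+2}$. By Lemma C.1 and summation over the dyadic levels of $H$, the last term is at most
$$
Cb^2\|H\|^2\le2Cb^2\big(\|M\|^2+\|\widetilde f-f_0\|^2\big),
$$
with $C$ independent of $b$. Fix $b$ so that $2Cb^2\le1/2$. Then
$$
\|M\|^2\le C\big(\rho^2+\alpha^{2d+2}+\|\widetilde f-f_0\|^2\big).
$$
Proposition 3.1 and (1) complete the proof. ∎

## Appendix D. Lower bounds

We prove Theorem 3.4. After a translation and a dilation, which change only constants, assume that $\mathbb B(0,5)\subset\Omega$. Put $\kappa=K^{-1/(d-1)}$.

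### D.1 The truths

For $\mathcal F$, take $\nu=0$, with $\beta=1$ if $d\le3$ and $\beta=\kappa$ if $d\ge4$. For $\mathcal F^{\rm sc}$, take $\nu=m_0$ and $\beta=1$.

Let $\mathcal U$ be a maximal $4\beta$-separated set of unit vectors. It has at least $c\beta^{1-d}$ elements. Define
$$
f_0(y)=c_0\max_{u\in\mathcal U}\big\{u\cdot y+\beta|y-(u\cdot y)u|\big\}+\tfrac\nu2|y|^2 .
$$
For a small constant $c_0$, this function belongs to the required class.

Fix $u\in\mathcal U$ and write $y=su+y^\perp$ with $y^\perp\perp u$. Consider the tube $\mathcal T_u=\{1\le s\le9/2,\ |y^\perp|\le\beta\}$. These tubes lie in $\Omega$ and are pairwise disjoint.

On $\mathcal T_u$ the maximum is attained at $u$. Indeed, if $\delta=|u'-u|\ge4\beta$, the term for $u'$ exceeds the term for $u$ by at most $-s\delta^2/2+\delta\beta+s\delta\beta\le0$. With $q(s)=c_0s+\nu s^2/2$ and $C_2=c_0+\nu$, we obtain
$$
q(s)+c_0\beta|y^\perp|\le f_0(y)\le q(s)+C_2\beta|y^\perp|.\tag{15}
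$$
The upper bound holds on $\mathcal T_u$, and the lower bound holds everywhere.

### D.2 Observations with no neighbor along the ridge

For a large constant $C_3$, set
$$
\bar h=C_3(K/n)^{1/d},\qquad w=(n\bar h)^{-1/(d-1)}\asymp\kappa\bar h,\qquad\tau=\frac{c_0\beta w}{2\bar h}\asymp\kappa\beta .
$$
Uniformly over the stated range of $K$, we have $\bar h=o(\kappa)$ and $\beta w\ge c/n$.

For $s_0\in[3,4]$, define the cylinders
$$
Z=\{|s-s_0|\le2\bar h,\ |y^\perp|\le w\},\qquad
Z'=\Big\{|s-s_0|\le\bar h,\ |y^\perp|\le\frac{c_0w}{4C_2}\Big\}.
$$
Both have volume of order $1/n$, independently of $C_3$. With probability at least $c$, the cylinder $Z$ contains exactly one observation $X_j$, and this observation lies in $Z'$.

Given this event and $X_j$, the number of other observations in $\mathbb B(X_j,\bar h)$ is binomial. Its mean is at least $8K$ when $C_3$ is large. By Chebyshev's inequality, the number is at least $K$ with probability at least $1/2$.

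Comparing the objective with its value at the truth gives $|\theta_K-\theta^0|\le2|\xi|+L\sqrt{n\mu_n}$. Independently of the design, $|\xi|\le2n^{-5/2}$ with probability at least $3/4$. On that event, $|\theta_K-\theta^0|\le n^{-2}$.

Work on the intersection of these events, which has probability at least $c$. Drop the subscript $K$ from the fitted values and slopes, and write $s_i=u\cdot X_i$. Each of the $K$ neighbors $X_i$ of $X_j$ has $|s_i-s_j|\le\bar h$ and lies outside $Z$. Hence $|X_i^\perp|>w$, and (15) gives
$$
\theta_i-\theta_j\ge q'(s_j)(s_i-s_j)+\tfrac12c_0\beta w\ge\big(q'(s_j)-\tau\big)(s_i-s_j).
$$
Also $0\le q'(s_j)-\tau\le L$. Thus $(q'(s_j)-\tau)u$ is a feasible replacement for $g_j$. Since $\mu_n>0$, optimality forces
$$
g_j\cdot u\le|g_j|\le q'(s_j)-\tau.\tag{16}
$$

### D.3 Integrating the error

Put $\lambda_0=1$ if $\nu=0$, and $\lambda_0=\min\{1,\tau/m_0\}\asymp\kappa$ otherwise. For a small constant $c_1$, consider the points
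$$
y=X_j-\lambda u+v,\qquad\lambda_0/2\le\lambda\le\lambda_0,\quad v\perp u,\quad g_j\cdot v\ge0,\quad|v|\le c_1\lambda_0\kappa .
$$
They lie in $\mathcal T_u$ and form a set of volume at least $c\lambda_0^d\kappa^{d-1}$. By (15), (16) and $w=o(\lambda_0\kappa)$,
$$
\widehat f_K(y)-f_0(y)\ge a_j(y)-f_0(y)\ge\lambda\tau-\tfrac\nu2\lambda^2-C_2\beta(w+|v|)-n^{-2}\ge\lambda_0\tau/8 .
$$

Use this construction for every $u\in\mathcal U$ and for values $s_0\in[3,4]$ spaced $3\lambda_0$ apart. There are at least $c\beta^{1-d}/\lambda_0$ choices. The resulting sets are disjoint, because the tubes are disjoint and $\bar h=o(\lambda_0)$. Linearity of expectation gives
$$
\mathbb E\|\widehat f_K-f_0\|^2\ge c\,\frac{\beta^{1-d}}{\lambda_0}\cdot\lambda_0^d\kappa^{d-1}\cdot(\lambda_0\kappa\beta)^2=c(\lambda_0\kappa)^{d+1}\beta^{3-d}.
$$
For $\mathcal F$, this is $c\kappa^3$ when $d=2$ and $c\kappa^4$ when $d\ge3$, which equals $cK^{-1/p_d}$ in both cases. For $\mathcal F^{\rm sc}$, it is of order $\kappa^{2d+2}=K^{-1/q_d}$. ∎
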